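# Measuring Bayes Security: Tight Bounds on the Number of Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes security $\beta^*$ of a channel with $n$ secrets can be found by measuring its Bayes risk on $\binom n2$ priors. With $n-1$ measurements, one obtains the advantage $1-\beta^*$ within a factor of 2. We determine the cost of every constant factor in between, when the output space is finite but unrestricted and each measurement is exact and may use any prior. For every fixed factor strictly between 1 and 2, the optimal number of measurements is i) $\Theta(n^2)$ for deterministic algorithms, and ii) $\Theta(n^2/(\log\log n)^2)$ for randomized algorithms. The same bounds hold for every fixed additive error strictly between $0$ and $1/4$. The randomized lower bound comes from a channel with Bayes security at least $1/2-o(1)$ and a random channel with Bayes security $o(1)$. On any given prior, they have exactly the same Bayes risk except with probability $O((\log\log n)^2/n^2)$.

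## I. Introduction

A security metric is useful to an analyst only if it can be evaluated. Bayes security, studied by Chatzikokolakis, Cherubin, Palamidessi and Troncoso [1], compares the error of an optimal adversary with the error of blind guessing, under the least secure prior. Their main theorem shows that this prior can be taken uniform on two secrets. The analyst still has to find out which two.

**Pairwise measurements.** Each measurement of the Bayes risk may require a separate analysis, or a run of a black-box estimator [2]. Section VII of [1] therefore treats the number of measured priors as the cost, and asks how to bring it below quadratic. It offers two general tools. Comparing all secrets with a reference gives the advantage within a factor of 2. The triangle inequality can rule out some pairs, with no guarantee on how many.

**Arbitrary priors.** An analyst is not restricted to pairs. The Bayes risk under a prior on $k$ secrets depends on all $\binom k2$ pairs among them, so one may hope to locate the leakiest pair by group testing. The obvious hard example for pairwise measurements is in fact solved by a single exact measurement on the uniform prior (Section IV-B). A lower bound has to defeat priors of all support sizes at once.

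We show that arbitrary priors do help, but only randomized algorithms, and only by a factor of order $(\log\log n)^2$. Our contributions are as follows:

- ✓ Beating the factor 2 by any constant takes $\Omega(n^2/(\log\log n)^2)$ measurements, even if they are exact, adaptive and randomized. Deterministic algorithms need $\Omega(n^2)$. The hard channels have $2^n+n$ outputs (Section IV).
- ✓ A randomized algorithm achieves any fixed factor above 1, on every channel, with $O(n^2/(\log\log n)^2)$ exact measurements (Section V).
- ✓ The saving disappears if $\beta^*$ is wanted exactly, or if measurements carry adversarial errors of constant size (Section IV-B).

Proofs are collected in the appendix.

## II. Preliminaries

A channel $\mathcal C$ has secrets $\mathbb S=\{1,\dots,n\}$ and a finite output space $\mathbb O$. Its entry $\mathcal C_{s,o}$ is the probability of output $o$ given secret $s$. For a prior $\pi$ that is not a point mass, let

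$$R^*(\pi,\mathcal C)=1-\sum_o\max_s\pi_s\mathcal C_{s,o},\qquad G(\pi)=1-\max_s\pi_s,\qquad \beta(\pi,\mathcal C)=\frac{R^*(\pi,\mathcal C)}{G(\pi)}.$$

**Bayes security.** The Bayes security is $\beta^*(\mathcal C)=\min_\pi\beta(\pi,\mathcal C)$. Let $\pi_{st}$ be uniform on $\{s,t\}$, and let $d(s,t)$ be the total variation distance between rows $s$ and $t$. Then $\beta(\pi_{st},\mathcal C)=\sum_o\min(\mathcal C_{s,o},\mathcal C_{t,o})=1-d(s,t)$. By [1, Theorems 1 and 2], the *advantage* is

$$\delta:=1-\beta^*(\mathcal C)=\max_{s,t}d(s,t).$$

**Measurement model.** An algorithm knows $n$ and accesses $\mathcal C$ only through *measurements*: it submits a prior $\pi$ and receives the real number $\beta(\pi,\mathcal C)$. It may choose priors adaptively, and computation is free. We count measurements in the worst case. A randomized algorithm must succeed with probability at least $2/3$ on every channel.

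An output $\hat\delta$ is *within a factor* $c$ if $\delta/c\le\hat\delta\le\delta$. It has *additive error* $\varepsilon$ if $|\hat\delta-\delta|\le\varepsilon$.

## III. The measurement complexity of Bayes security

Measuring $d(1,s)$ for all $s\ne1$ gives $d_1=\max_sd(1,s)$, and $d_1\le\delta\le\min(1,2d_1)$. This is the reference-row bound of [1]. It achieves factor 2, and the midpoint of the interval has additive error at most $1/4$. Any constant improvement of either guarantee is far more expensive.

**Theorem 1.** *Fix $c\in(1,2)$. Over channels with $n$ secrets and arbitrary finite output spaces, the optimal number of exact measurements for approximating $1-\beta^*$ within a factor $c$ is*

1. *$\Theta\big(n^2/(\log\log n)^2\big)$ for randomized algorithms;*
2. *$\Theta(n^2)$ for deterministic algorithms.*

*The same holds for any fixed additive error $\varepsilon\in(0,1/4)$. The implied constants may depend on $c$ or $\varepsilon$.*

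**Discussion.** The quantity $\log\log n$ is the largest useful size of a group test. In the hard channels, a measurement is unlikely to be affected by the leakiest pair unless both secrets are among the $O(\log\log n)$ most probable ones. Conversely, in any channel, suitably chosen groups of that size can be tested. Each such test covers about $(\log\log n)^2$ pairs.

## IV. Lower bounds

### A. Channels from set functions

For $A,T\subseteq\mathbb S$, let $h_T(A)=\mathbf 1[A\subseteq T]$. By Möbius inversion, every real function on subsets of $\mathbb S$ has a unique expansion $F=\sum_Tc_Th_T$. Define

$$F^\sharp=\sum_T|c_T|\,h_T,\qquad \|F\|=\sum_T|c_T|=F^\sharp(\emptyset).$$

Write $F\preceq F'$ if all coefficients of $F'-F$ are nonnegative. Since $h_Th_{T'}=h_{T\cap T'}$, we have $(FF')^\sharp\preceq F^\sharp F'^\sharp$ and $\|FF'\|\le\|F\|\,\|F'\|$.

We will use the functions $P_x(A)=x^{|A|}$ and $\chi_{ab}(A)=\mathbf 1[a,b\in A]$, where $a\ne b$. For $0<x\le1$, the factorization

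$$P_x=\prod_s\big(x+(1-x)h_{\mathbb S\setminus\{s\}}\big)$$

shows that $P_x\succeq0$ and $\|P_x\|=1$. Multiplication by $\chi_{ab}$ replaces the factors for $s=a,b$ by $x-xh_{\mathbb S\setminus\{s\}}$. Hence

$$(\chi_{ab}P_x)^\sharp\preceq\Big(\frac x{1-x}\Big)^2P_x\qquad\text{for }\tfrac12\le x<1.\tag{1}$$

Now let $g=\sum_Tc_Th_T\succeq0$. Put $w_s=g(\emptyset)-g(\{s\})$, and let $w>0$ be at least every $w_s$. On input $s$, the channel $\mathcal C[g,w]$ outputs each set $T\not\ni s$ with probability $c_T/w$. With the remaining probability $1-w_s/w$, it outputs a symbol reserved for $s$. Then

$$\beta(\pi_{st},\mathcal C[g,w])=\frac1w\sum_{T:\ s,t\notin T}c_T=\frac{g(\emptyset)-g(\{s\})-g(\{t\})+g(\{s,t\})}{w}.\tag{2}$$

Sort a prior as $\pi_{(1)}\ge\dots\ge\pi_{(n)}$, breaking ties by index, and put $\pi_{(n+1)}=0$. Its *chain* is $A_1\subset\dots\subset A_n$, where $A_k$ holds the first $k$ secrets. We have $\max_s\pi_s\mathbf 1[s\notin T]=\sum_k(\pi_{(k)}-\pi_{(k+1)})(1-h_T(A_k))$, and so

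$$1-R^*(\pi,\mathcal C[g,w])=\sum_{k=1}^n(\pi_{(k)}-\pi_{(k+1)})\frac{g(\emptyset)-g(A_k)}w+\sum_s\pi_s\Big(1-\frac{w_s}w\Big).\tag{3}$$

Thus a measurement depends only on the values of $g$ on one chain and on the sets of size at most one.

### B. Two simple bounds

**Proposition 1.**

1. *Computing $\beta^*$ exactly takes $\binom n2$ measurements deterministically, and at least $\frac13\binom n2$ with randomization.*
2. *Suppose each answer may be changed adversarially by up to $\tau\in(0,1)$. Then a randomized algorithm needs at least $n^2/(3\log_2^2(2/\tau))$ measurements to distinguish $\beta^*=1/2$ from $\beta^*=0$.*

The second part compares $P_{1/2}$ with $(1-\chi_{ab})P_{1/2}$. In the first channel all rows are at distance $1/2$. In the second, rows $a$ and $b$ have disjoint supports. On a set $A$ containing the pair, the two functions differ by $2^{-|A|}$. Measurement error hides this difference when $A$ is large. One exact measurement on the uniform prior exposes it.

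### C. Hiding a pair from exact measurements

**Theorem 2.** *The following channels exist, each with $n$ secrets and $2^n+n$ outputs.*

1. *For all large $n$, there are a channel $\mathcal C^0$ with $\beta^*\ge\frac12-\frac1{\ln n}$ and a random channel $\mathcal C^1$, always with $\beta^*\le\frac1{\ln n}$, such that*
$$\sup_\pi\ \Pr\big[\beta(\pi,\mathcal C^1)\ne\beta(\pi,\mathcal C^0)\big]=O\big((\log\log n)^2/n^2\big).$$
2. *For each $\gamma\in(0,1/4)$ there is $c_\gamma>0$ such that, for all large $n$, some channel $\mathcal C^0$ with $\beta^*\ge\frac12-\gamma$ has the following property. For any list of at most $c_\gamma n^2$ priors, some channel with $\beta^*\le\gamma$ has the same Bayes risk as $\mathcal C^0$ on all of them.*

The idea is to add outputs of small total probability whose contribution cancels $2^{-|A|}$ exactly. There are four steps.

1. Polynomial interpolation gives a function of exponentially small norm that equals $P_x$ on a narrow window of sizes.
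2. A few random tests of the form $A\subseteq T$ estimate $|A|$ well enough to select the right window. This handles all sizes in $[N,2N)$ with high probability, even when $x$ is close to 1.
3. We write $P_{1/2}$ as a product with one factor for each dyadic range of sizes, and cancel each factor on its own range. The product vanishes as soon as one factor does.
4. The channel $\mathcal C^0$ must reserve probability for every possible choice of the random tests. A list of $\mathrm{poly}(N)\log n$ choices suffices. The exponentially small norm pays for this list once $N$ exceeds a constant times $\log\log n$.

**Discussion.** Part 2 is a statement about certificates. Even someone who knows $\mathcal C^0$ cannot choose $c_\gamma n^2$ measurements that prove $\beta^*>\gamma$. This limits every sound pruning rule, including the one based on the triangle inequality.

## V. A matching algorithm

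Let $f(A)=\sum_o\max_{s\in A}\mathcal C_{s,o}$. For $|A|\ge2$, one measurement on the uniform prior over $A$ determines $f(A)$. For a list $X$ of secrets, $f(X)$ is the value on its set of entries.

Fix $\eta\in(0,1/4)$ and set

$$r=\lceil16/\eta^2\rceil,\qquad L=\lceil10\cdot2^{r+1}/\eta\rceil,\qquad m=\lfloor(\ln n)^{1/3}\rfloor,\qquad K=\Big\lfloor\frac{\ln m}{12L}\Big\rfloor .$$

Thus $K=\Theta_\eta(\log\log n)$. For large $n$, the algorithm is as follows.

1. **Scale.** Measure all $d(1,s)$ and put $\Delta=2d_1$, so that $\delta\le\Delta\le2\delta$. If $\Delta=0$, return 0.
2. **Cluster.** Divide $[0,\Delta]$ into $m$ equal intervals. A *cluster* is a set of $m$ secrets whose pairwise distances lie in a single interval. While $\lceil n^{1/4}\rceil$ unassigned secrets remain, take that many, measure all their pairs, and extract one cluster. Finally, measure every pair involving a leftover secret.
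3. **Test.** For each two distinct clusters $I,I'$, run $\lceil10Lm^2/K^2\rceil$ independent trials. In each trial:
   - measure a uniformly random pair in $I\times I'$;
   - draw $k$ uniformly from $\{K+1,\dots,LK\}$;
   - draw independent lists $X,X'$, each consisting of $k+1$ uniform draws from $I$ and $k+1$ from $I'$, with replacement;
   - if $|f(X)-f(X')|\ge\frac12m^{-1/4}\Delta$, raise an *alarm* and measure all pairs in $X$.
4. **Return** the largest distance measured.

Step 2 always finds a cluster. The multicolor Ramsey bound [11] states that any $m$-coloring of the pairs of $m^{m^2}$ points has a monochromatic set of $m$ points. For large $n$, we have $m^{m^2}\le n^{1/4}$.

**Theorem 3.** *Fix $\eta\in(0,1/4)$ and let $n$ be large. On every channel, the algorithm returns a value in $[(1-4\eta)\delta,\delta]$ with probability at least $0.99$. Its expected number of exact measurements is $O_\eta(n^2/(\log\log n)^2)$.*

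Because clusters are nearly equilateral, $f(X)$ is sharply concentrated and alarms are rare. An unusually distant pair shifts the mean of $f(X)$ when it appears in $X$. As a function of $k$, this shift is the moment sequence of a signed measure on $[0,1]$. Such a sequence can vanish on a narrow window, which is what the lower bound exploits. It cannot be negligible on almost all of the wide range $(K,LK]$.

## VI. Relation with other work

**Diameter problems.** The advantage is the Dobrushin coefficient of the channel, also used as a privacy parameter by Ghazi and Issa [3]. For general metrics accessed through pairwise distances, the quadratic cost of beating factor 2 for the diameter is classical; see Indyk [4]. Proposition 1 adapts that hidden-pair argument. Work on the diameter of explicitly given vectors, such as [5], concerns running time. To our knowledge, neither a nontrivial lower bound for arbitrary priors nor an $o(n^2)$-measurement algorithm with factor below 2 was known.

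**Coverage functions.** The function $f$ is a coverage function. Chakrabarty and Huang [6] use the Möbius expansion to reconstruct and test such functions from value queries. Identity (3) is the Lovász extension [7] of $f$.

**Borrowed tools.** The window construction is a dual form of the smallness of Lorentz's incomplete polynomials [8]. Estimating a set's size by random intersection tests goes back to Stockmeyer [9]. The reduction to a short list of random choices is Newman's argument [10]. Lemma 6 uses von Golitschek's proof of Müntz's theorem [12]. The Chernoff, Hoeffding and Efron–Stein inequalities can be found in [13].

## VII. Discussion and conclusions

For general channels, the two simplest procedures in [1] are close to the only options in this model. Linearly many measurements give factor 2. Any constant improvement costs as much as exhaustive search, up to a factor of order $(\log\log n)^2$. The constants in our algorithm are very large, and its purpose is to show that the lower bound is tight.

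**Further extensions.** Our lower bounds do not apply to small output spaces, or to analysts with domain knowledge about the leakiest pair. They also concern measurements of $\mathcal C$ itself. They do not cover access to individual outputs, or measurements of a pre-processed channel whose rows are mixtures, such as the mean row considered in [1]. Whether such mixtures allow a polynomial saving is left open.

## Appendix

### A. Proof of Proposition 1

A uniformly random pair of distinct secrets lies in a given $k$-set with probability at most $k^2/n^2$. We use this repeatedly, together with a standard observation.

**Lemma 1.** *Let $\mathcal C^0$ be fixed and $\mathcal C^1$ random, with no output ever correct for both. Suppose that, on each fixed prior, their answers differ with probability at most $p$. Then a randomized algorithm needs at least $1/(3p)$ measurements.*

*Proof.* Fix the coins of an algorithm with $q$ measurements, and run it on $\mathcal C^0$. Except with probability $qp$, all these measurements have the same answers on $\mathcal C^1$, and the two runs coincide. Averaged over the coins, an output correct for $\mathcal C^0$ has probability at least $2/3$ on $\mathcal C^0$ and at most $1/3$ on $\mathcal C^1$. Hence $qp\ge1/3$. ∎

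Let $\mathcal C^0=\mathcal C[P_{1/2},\frac12]$. By (2), it has $\beta^*=1/2$.

*Part 1.* All coefficients of $P_{1/2}$ are positive. Lowering its value at the single set $\{a,b\}$ by a small $t>0$ therefore keeps it $\succeq0$. By (2), the resulting channel has $\beta^*=1/2-2t$. By (3), a measurement changes only if $A_2=\{a,b\}$. A deterministic run on $\mathcal C^0$ must therefore meet every pair. For randomized algorithms, choose the pair uniformly and apply Lemma 1.

*Part 2.* By (1), $(1-\chi_{ab})P_{1/2}\succeq0$. With $w=1/2$, it defines a channel with $\beta^*=0$. Let $k\ge2$ be the first index with $a,b\in A_k$. By (3), the Bayes risk differs from that of $\mathcal C^0$ by at most $2^{1-k}\pi_{(k)}\le2^{1-k}G(\pi)$. The adversary can thus give the answer of $\mathcal C^0$ unless $k<\log_2(2/\tau)$. Choose the pair uniformly and apply Lemma 1. ∎

### B. Proof of Theorem 2

We start with one window of sizes.

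**Lemma 2.** *For $\alpha\in(0,1)$ and integers $k_0,W\ge1$, there is a function $F$ with $\|F\|\le e^{3W-\alpha k_0/2}$ such that $F(A)=(1-\alpha)^{|A|}$ whenever $k_0\le|A|\le k_0+W$.*

*Proof.* Put $x=1-\alpha$. Let $\ell_0,\dots,\ell_W$ be the Lagrange basis polynomials for the nodes $y_j=1-\alpha j/(2W)$, $0\le j\le W$. Define

$$F=\sum_{j=0}^W\ell_j(x)\,(x/y_j)^{k_0}P_{y_j}.$$

Since $\sum_j\ell_j(x)y_j^u=x^u$ for $0\le u\le W$, the values are as claimed.

The nodes have spacing $\alpha/(2W)$ and lie within $\alpha$ of $x$. Therefore

$$\sum_j|\ell_j(x)|\le\sum_j\frac{(2W)^W}{j!\,(W-j)!}=\frac{(4W)^W}{W!}\le(4e)^W\le e^{3W}.$$

Finally, $x/y_j\le(1-\alpha)/(1-\alpha/2)\le e^{-\alpha/2}$. ∎

Next we select the window by random tests.

**Lemma 3.** *There is an absolute constant $c_0$ with the following property. Let $N\ge2$ be an integer and let $\alpha\in(0,1)$ satisfy $\alpha^3N\ge c_0\ln N$. Then there is a random function $E$, taking finitely many values, such that always $\|E\|\le e^{-\alpha N/8}$, and*

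$$\Pr\big[E(A)\ne(1-\alpha)^{|A|}\big]\le N^{-7}\qquad\text{whenever }N\le|A|<2N.$$

*Proof.* Put $W=\lfloor\alpha N/24\rfloor$ and $t=\lceil2^{22}\alpha^{-2}\ln N\rceil$. For $c_0$ large enough, $W\ge\alpha N/32$ and $3^t\le e^{\alpha N/8}$.

Draw independent sets $T_1,\dots,T_t$, each containing every secret independently with probability $1-1/N$. If $|A|=k$, the bits $h_{T_j}(A)$ are independent with mean $p_k=(1-1/N)^k$. For $N\le k<2N$, we have $p_k-p_{k+1}=p_k/N\ge1/(16N)$.

For $z\in\{0,1\}^t$ with average $\bar z$, let $\hat k(z)\in\{N,\dots,2N\}$ minimize $|p_{\hat k}-\bar z|$. Let $F_z$ be the function of Lemma 2 for the window of length $2W$ starting at $\max(N,\hat k(z)-W)$. Then $\|F_z\|\le e^{6W-\alpha N/2}\le e^{-\alpha N/4}$. Define

$$E=\sum_{z\in\{0,1\}^t}F_z\prod_{j:z_j=1}h_{T_j}\prod_{j:z_j=0}(1-h_{T_j}).$$

Since $\|h_T\|=1$ and $\|1-h_T\|\le2$, we get $\|E\|\le3^te^{-\alpha N/4}\le e^{-\alpha N/8}$.

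Fix $A$ with $|A|=k\in[N,2N)$, and put $z_j=h_{T_j}(A)$. Then $E(A)=F_z(A)$, which equals $(1-\alpha)^k$ provided $|\hat k(z)-k|\le W$. Moreover,

$$|\hat k(z)-k|\le16N|p_{\hat k(z)}-p_k|\le32N|\bar z-p_k|.$$

A failure thus requires $|\bar z-p_k|>\alpha/2^{10}$. By Hoeffding's inequality, its probability is at most $2\exp(-2t\alpha^2/2^{20})\le2N^{-8}\le N^{-7}$. ∎

**Dyadic ranges.** Let $N_0\le n$ be an integer, chosen below. For each $i\ge0$ with $2^iN_0\le n$, put

$$N_i=2^iN_0,\qquad\alpha_i=2^{-i/4}/20,\qquad x_i=1-\alpha_i.$$

The ranges $[N_i,2N_i)$ cover all sizes from $N_0$ to $n$. Since $\sum_i\alpha_i<1/3$, the number $\theta=1/(2\prod_ix_i)$ lies in $[1/2,3/4]$.

We have $\alpha_i^3N_i=2^{i/4}N_0/8000$ and $\alpha_iN_i/8=2^{3i/4}N_0/160$. Hence, once $N_0$ exceeds an absolute constant, Lemma 3 applies to every $(N_i,\alpha_i)$, and

$$\sum_iN_i^5\,e^{-\alpha_iN_i/8}\le e^{-N_0/200}.\tag{4}$$

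We assume this from now on.

**Lemma 4.** *Let $B_i\succeq0$ satisfy $\sum_i\|B_i\|\le\rho\le1$. There is a channel $\mathcal C^0$ with $\beta^*\ge\frac12-18\rho$ and the following property. For every pair $\{a,b\}$ and all functions $E_i$ with $E_i^\sharp\preceq B_i$, there is a channel $\mathcal C^1$ such that:*

- *$\beta^*(\mathcal C^1)\le36\rho$;*
- *$\beta(\pi,\mathcal C^1)=\beta(\pi,\mathcal C^0)$ whenever each set $A\supseteq\{a,b\}$ in the chain of $\pi$ satisfies $E_i(A)=x_i^{|A|}$ for some $i$.*

*Proof.* Put

$$D=\prod_i(P_{x_i}+B_i)-\prod_iP_{x_i},\qquad D'=\prod_i(P_{x_i}-E_i)-\prod_iP_{x_i}.$$

Expanding the products gives $D'^\sharp\preceq D$ and $\|D\|\le e^\rho-1\le2\rho$. Define

$$g_0=P_{1/2}+9P_\theta D,\qquad g_1=g_0-\chi_{ab}P_\theta\prod_i(P_{x_i}-E_i).$$

The function $g_0\succeq0$ depends on neither the pair nor the $E_i$. Since $P_\theta\prod_iP_{x_i}=P_{1/2}$,

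$$g_1=(1-\chi_{ab})P_{1/2}+\big(9P_\theta D-\chi_{ab}P_\theta D'\big).\tag{5}$$

Both summands are $\succeq0$ by (1), because $(\theta/(1-\theta))^2\le9$.

The functions $g_0,g_1$ agree on sets of size at most one, and $w_s\le w:=\frac12+18\rho$ for all $s$. Let $\mathcal C^j=\mathcal C[g_j,w]$ for $j=0,1$. Since $g_0\succeq P_{1/2}$, identity (2) gives $\beta^*(\mathcal C^0)\ge1/(4w)\ge\frac12-18\rho$.

Now apply (2) to $\mathcal C^1$ and the pair $\{a,b\}$. The first summand of (5) contributes 0. The coefficients of the second sum to its value at $\emptyset$, which is at most $18\rho$. Hence $\beta^*(\mathcal C^1)\le18\rho/w\le36\rho$.

Under the stated condition on $\pi$, the functions $g_0,g_1$ agree on its chain. Identity (3) finishes the proof. ∎

*Proof of Theorem 2, part 1.* Take $N_0=\lceil600\ln\ln n\rceil$. For each $i$, draw $H_i=\lceil3N_i^5\ln n\rceil$ independent copies of the function of Lemma 3 for $(N_i,\alpha_i)$.

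Fix a set $A$ with size in $[N_i,2N_i)$. The expected number of copies that fail on $A$ is at most $H_iN_i^{-7}$. By the Chernoff bound, at least $H_iN_i^{-4}$ copies fail with probability at most

$$(eN_i^{-3})^{H_iN_i^{-4}}\le e^{-H_iN_i^{-4}}\le n^{-3N_i}.$$

There are at most $n^{2N_i}$ such sets. We can therefore fix a list $E_{i,1},\dots,E_{i,H_i}$ in which, for each of these sets, at most a fraction $N_i^{-4}$ of the functions fail.

Put $B_i=\sum_jE_{i,j}^\sharp$. By (4),

$$\sum_i\|B_i\|\le4(\ln n)\,e^{-N_0/200}\le\rho:=4/\ln^2n.$$

For large $n$, we have $36\rho\le1/\ln n$. Let $\mathcal C^0$ be the channel of Lemma 4. To obtain $\mathcal C^1$, choose $\{a,b\}$ uniformly and, independently, choose each $E_i$ uniformly from its list.

Fix a prior. Its answers can differ only if $a,b\in A_{N_0}$, or if some $k\in[N_i,2N_i)$ has both $a,b\in A_k$ and $E_i(A_k)\ne x_i^k$. The probability of this is at most

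$$\frac{N_0^2}{n^2}+\sum_iN_i\cdot\frac{(2N_i)^2}{n^2}\cdot N_i^{-4}\le\frac{2N_0^2}{n^2}.\qquad∎$$

*Proof of Theorem 2, part 2.* Take $N_0$ to be a large constant with $2e^{-N_0/200}\le\gamma/36$, and put $c_\gamma=1/(2N_0^2)$. Let $\tilde E_i$ be the random function of Lemma 3 for $(N_i,\alpha_i)$, and set $B_i=2\,\mathbb E[\tilde E_i^\sharp]$. By (4), Lemma 4 applies with $\rho=\gamma/36$. It defines $\mathcal C^0$.

Given $q\le c_\gamma n^2$ priors, choose $\{a,b\}$ uniformly. With probability at least $1/2$, the pair lies in none of their sets $A_{N_0}$. Let $\mathcal A_i$ be the family of sets in their chains that contain the pair and have size in $[N_i,2N_i)$. Then $\mathbb E|\mathcal A_i|\le4qN_i^3/n^2\le N_i^3$. Markov's inequality gives

$$\sum_i\Pr\big[|\mathcal A_i|>N_i^7/2\big]\le\sum_i2N_i^{-4}<1/2.$$

So we can fix a pair that lies in none of the sets $A_{N_0}$ and has $|\mathcal A_i|\le N_i^7/2$ for all $i$.

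By Lemma 3, with probability at least $1/2$ we have $\tilde E_i(A)=x_i^{|A|}$ for all $A\in\mathcal A_i$. Let $E_i$ be the expectation of $\tilde E_i$ conditioned on this event. It satisfies the same equalities, and $E_i^\sharp\preceq B_i$. Lemma 4 gives the required channel. ∎

### C. Proof of Theorem 3

Give $\mathbb O\times[0,1]$ the product of counting and Lebesgue measure. In this section, integrals and $L^2$ norms refer to this measure. Let $S_s=\{(o,u):u<\mathcal C_{s,o}\}$. Then

$$|S_s|=1,\qquad|S_s\triangle S_t|=2d(s,t)\le2\Delta,\qquad f(A)=\Big|\bigcup_{s\in A}S_s\Big|.$$

**Lemma 5.** *Let $X$ be a list of between 2 and $\kappa$ independent secrets, each either fixed or uniform on a cluster. Then $\operatorname{Var}f(X)\le9\kappa^2\Delta^2/m$.*

*Proof.* The Efron–Stein inequality bounds the variance by the sum, over entries, of the expected variance in that entry with the others fixed. It suffices to bound each such variance by $9\kappa\Delta^2/m$.

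Let the free entry $s$ be uniform on a cluster $I$, and let $U$ be the union of the sets of the other entries. Put $\bar z=\frac1m\sum_{t\in I}\mathbf 1_{S_t}$, $z_s=\mathbf 1_{S_s}-\bar z$ and $y=\mathbf 1_U-\bar z$. Then

$$|S_s\cup U|=\tfrac12\big(1+|U|+\|z_s-y\|_2^2\big)=\text{const}+\tfrac12\|z_s\|_2^2-\langle z_s,y\rangle.$$

By convexity, $\|y\|_2^2\le\max_{t\in I}|U\triangle S_t|\le2\kappa\Delta$.

For distinct $s,t\in I$, write $d(s,t)=d_0+Q_{st}$, with $0\le d_0\le\Delta$ and $0\le Q_{st}\le\Delta/m$. Put $Q_{ss}=0$. Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto the vectors with zero sum. Since $\langle\mathbf 1_{S_s},\mathbf 1_{S_t}\rangle=1-d(s,t)$, the Gram matrix of the $z_s$ is $d_0\Pi-\Pi Q\Pi$.

This matrix has operator norm at most $2\Delta$, so

$$\mathbb E\langle z_s,y\rangle^2\le2\Delta\|y\|_2^2/m\le4\kappa\Delta^2/m.$$

Its diagonal entries $\|z_s\|_2^2$ lie within $2\Delta/m$ of $d_0(1-1/m)$. The standard deviation of $|S_s\cup U|$ is therefore at most $\Delta/m+2\Delta\sqrt{\kappa/m}\le3\Delta\sqrt{\kappa/m}$. ∎

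The next lemma is von Golitschek's construction [12], with a bound on its coefficients.

**Lemma 6.** *Let $1\le j<\lambda_1<\dots<\lambda_u\le M$ be integers. There are real numbers $c_i$ with $\sum_i|c_i|\le e^{2M}$ and*

$$\sup_{x\in[0,1]}\Big|x^j-\sum_ic_ix^{\lambda_i}\Big|\le\prod_i(1-j/\lambda_i).$$

*Proof.* Put $R_0(x)=x^j$ and

$$R_i(x)=(\lambda_i-j)\,x^{\lambda_i}\int_x^1R_{i-1}(v)\,v^{-1-\lambda_i}\,dv.$$

By induction, $R_i$ is $x^j$ minus a combination of $x^{\lambda_1},\dots,x^{\lambda_i}$, and it vanishes to order at least $i$ at 1. Also $\sup|R_i|\le(1-j/\lambda_i)\sup|R_{i-1}|$ on $[0,1]$.

Write $R_u=x^j-\sum_ic_ix^{\lambda_i}$. Applying $(x\frac d{dx})^l$ at $x=1$ gives $j^l=\sum_ic_i\lambda_i^l$ for $0\le l<u$. Hence $c_i=\prod_{i'\ne i}(j-\lambda_{i'})/(\lambda_i-\lambda_{i'})$, and

$$\sum_i|c_i|\le\sum_i\frac{M^{u-1}}{(i-1)!\,(u-i)!}=\frac{(2M)^{u-1}}{(u-1)!}\le e^{2M}.\qquad∎$$

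Fix distinct clusters $I,I'$ and secrets $a\in I$, $b\in I'$. Let $\bar d$ be the mean distance over $I\times I'$. Consider a list $X$ with $k+1$ draws from each cluster. Let $\phi(k)$ be the change in $\mathbb Ef(X)$ when one draw from $I$ is fixed to $a$ and one draw from $I'$ is fixed to $b$.

**Lemma 7.** *Suppose $K\ge r$ and $d(a,b)\ge\bar d+\eta\Delta$. Then $|\phi(k)|\ge m^{-1/4}\Delta$ for more than $K$ values $k\in\{K+1,\dots,LK\}$.*

*Proof.* For $\omega\in\mathbb O\times[0,1]$, let $p(\omega)$ be the fraction of $s\in I$ with $\omega\notin S_s$. Define $p'$ likewise for $I'$. Put $x=pp'$, and let $h$ be the indicator of the complement of $S_a\cup S_b$. By independence,

$$\phi(k)=\int(1-hx^k)-\int(1-x^{k+1})=\int(x-h)\,x^k.$$

In particular, $\phi(0)=d(a,b)-\bar d\ge\eta\Delta$. The function $x-h$ is the average of $\mathbf 1_{S_a\cup S_b}-\mathbf 1_{S_s\cup S_t}$ over $(s,t)\in I\times I'$, so $\int|x-h|\le4\Delta$.

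We first find a low moment that is large. Put $v=p+p'-2pp'$. Then $\int v=2\bar d\le2\Delta$, and $v\ge2\sqrt x(1-\sqrt x)\ge\sqrt x(1-x)$. Since $\sqrt x(1-x)^{r-1}\le r^{-1/2}$ on $[0,1]$,

$$\sum_{j=0}^r(-1)^j\binom rj\phi(j)=\int(x-h)(1-x)^r\le\int x(1-x)^r\le\frac{2\Delta}{\sqrt r}\le\frac{\eta\Delta}2.$$

Hence some $j\in\{1,\dots,r\}$ satisfies

$$|\phi(j)|\ge2^{-r-1}\eta\Delta\ge10\Delta/L.\tag{6}$$

Let $\Lambda$ be the set of $k\in\{K+1,\dots,LK\}$ with $|\phi(k)|<m^{-1/4}\Delta$. Suppose it omits at most $K$ values. Then

$$\prod_{k\in\Lambda}(1-j/k)\le\prod_{k=2K+1}^{LK}(1-1/k)=2/L.$$

Apply Lemma 6 with exponents $\Lambda$, and integrate against $x-h$. As $m^{-1/4}\le e^{-3LK}$, we obtain

$$|\phi(j)|\le8\Delta/L+e^{2LK}m^{-1/4}\Delta\le(8/L+e^{-LK})\Delta\le9\Delta/L.$$

This contradicts (6). ∎

*Proof of Theorem 3.* Each list has at most $\kappa=2LK+2=O(\log m)$ entries. Condition on $k$. By Lemma 5 and Chebyshev's inequality, $f(X)-f(X')$ deviates from its mean by at least $\frac12m^{-1/4}\Delta$ with probability at most

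$$\zeta=72\kappa^2/\sqrt m.$$

This also holds when some entries of $X$ are fixed.

*Cost.* With no entries fixed, the mean is zero. A trial therefore uses at most $3+\kappa^2\zeta=O(1)$ measurements in expectation. There are at most $(n/m)^2$ pairs of clusters, so step 3 uses $O(Ln^2/K^2)$ measurements in expectation. Steps 1 and 2 use $O(n^{3/2})$.

*Correctness.* The output is a measured distance, so it is at most $\delta$. Let $d(a,b)=\delta$. If $a$ and $b$ share a cluster, or one of them is left over, then step 2 measures this pair. Otherwise $a\in I$ and $b\in I'$ for distinct clusters, and there are two cases.

Suppose $\delta-\bar d<\eta\Delta$. By Markov's inequality, a random pair in $I\times I'$ has distance at least $\delta-2\eta\Delta\ge(1-4\eta)\delta$ with probability at least $1/2$. There are at least ten trials, so the failure probability is at most $2^{-10}$.

Suppose instead $\delta-\bar d\ge\eta\Delta$. By Lemma 7, a trial selects $k$ with $|\phi(k)|\ge m^{-1/4}\Delta$ with probability at least $1/L$. Fix such a $k$, and fix one position in each half of $X$. These positions hold $a$ and $b$ with probability $m^{-2}$.

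Given this, $f(X)-f(X')$ has mean $\phi(k)$. So, with conditional probability at least $1-\zeta-\kappa/m\ge1/2$, an alarm is raised and no other position of $X$ holds $a$ or $b$. These events are disjoint for the $(k+1)^2\ge K^2$ choices of positions.

Each trial therefore measures $d(a,b)$ with probability at least $K^2/(2Lm^2)$. All trials miss it with probability at most $e^{-5}<0.01$. ∎

### D. Proof of Theorem 1

*Lower bounds.* Fix $c<2$ or $\varepsilon<1/4$. For small enough $\gamma$, no output is correct both for a channel with $\delta\le\frac12+\gamma$ and for one with $\delta\ge1-\gamma$. The randomized bound follows from Lemma 1 and Theorem 2, part 1. For a deterministic algorithm using at most $c_\gamma n^2$ measurements, apply part 2 to the priors it submits on $\mathcal C^0$. It returns the same output on both channels, and so errs on one.

*Upper bounds.* Deterministically, measure all pairs. With randomization, apply Theorem 3 with $1-4\eta\ge1/c$, or with $4\eta\le\varepsilon$. Stop the algorithm if it exceeds ten times the bound on its expected number of measurements. By Markov's inequality, it still succeeds with probability at least $0.89$. ∎
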